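# Converse theorems for convergence and dissipativity in economic model predictive control with average constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In economic model predictive control with average constraints, strict dissipativity with a multiplier implies convergence to the optimal steady-state. In this paper, we study to what extent such a condition is necessary. First, we prove that closed-loop convergence for all horizons is equivalent to *non-strict* dissipativity, both taken on the states that communicate with the steady-state. If dissipativity fails, every closed loop with a long horizon strictly outperforms the steady-state on average. This result needs suitable terminal ingredients, a bounded relaxation of the average constraints, local reachability and a Slater condition. It also needs an optimizer that leaves its shifted previous solution only for a commensurate cost decrease, which an arbitrarily small tolerance guarantees. Second, without controllability or a constraint qualification, we characterize dissipativity and strict dissipativity under $p$ average constraints by bounded-profit and turnpike properties of $p+1$ copies of the plant with a common budget. The number $p+1$ is sharp, and one copy suffices if the plant is controllable in bounded time. Finally, for a single plant without controllability, we show that one average constraint already rules out every characterization of optimal steady-state operation by certificates with a Borel verification condition.

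*Keywords:* Economic model predictive control, Average constraints, Dissipativity, Converse theorems

## 1. Introduction

Economic model predictive control (MPC) optimizes a cost that need not be minimal at any equilibrium, so the closed loop may or may not settle. The usual guarantee that it does is strict dissipativity [2, 3, 4]. Müller, Angeli, Allgöwer, Amrit and Rawlings [1] extended this guarantee to problems that also constrain long-run averages, using a supply rate with a multiplier for these constraints. Later work on average constraints assumes the same condition [7], while [8] enforces convergence by adding dissipation inequalities to the optimization problem.

The expectation behind these results is that economic MPC settles exactly when nothing can be gained by moving (see the discussion in [9]). Without average constraints, this is supported by two converse theorems about open-loop behavior. Under a controllability condition, dissipativity is necessary for optimal steady-state operation [5], and strict dissipativity can be characterized by turnpike properties [6]. We are not aware of corresponding theorems with average constraints. Nor are we aware of an equivalence between non-strict dissipativity and convergence of the closed loop, even without such constraints.

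The first contribution of this paper (Section 3) is such an equivalence. Under terminal, local reachability and Slater conditions, there are only two cases. If the system is dissipative on the states that communicate with the steady-state, all closed loops starting there converge. Otherwise, all closed loops with a long horizon strictly outperform the steady-state. Both statements can fail if the optimizer is free to postpone its plan forever, an effect known from [10]. We therefore require that a change of plan be paid for by a decrease in cost. This requirement is modelled on suboptimal MPC [11], the improvement threshold of [12] and the sufficient decrease condition of nonconvex optimization [13]. It can be met without altering the stage cost.

The second contribution (Section 4) determines exactly when the dissipativity assumption of [1] holds. Multipliers are usually obtained from convexity and a Slater condition, as in the lossless S-procedure [14]. Here the plant is nonlinear, and the zero-moment constraints that [1] uses to enforce convergence violate Slater's condition by design. We obtain a characterization that needs neither property, nor controllability, by letting $p+1$ copies of the plant share one budget. The tool is repeated halving with the Hobby–Rice theorem [15], a device familiar from necklace splitting [16] and periodic metrics [17].

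The third contribution (Section 5) shows that for a single plant without controllability, optimal steady-state operation under one average constraint has no converse theorem based on Borel-verifiable certificates. The proof combines the encoding of counter machines in piecewise affine systems [18] with the idea behind Harel's high undecidability results for recurrence [19]. Undecidability of stability for linear MPC was recently proved in [20]. Our obstruction is of a different kind, since it also applies to criteria that are not algorithmic.

## 2. Preliminaries and problem setup

### 2.1. Notation

Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\oplus$ is the Minkowski sum. For a bounded sequence $v$, $Av[v]$ is the set of limit points of $\frac1T\sum_{t<T}v(t)$. The sequence *essentially converges* to $\bar v$ if, for each $\delta>0$, the times with $|v(t)-\bar v|>\delta$ have density zero.

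### 2.2. Problem formulation

We consider the system

$$x(t+1)=f(x(t),u(t)),\qquad z(t):=(x(t),u(t))\in\mathbb Z. \tag{1}$$

Here $\mathbb X$ and $\mathbb U$ are subsets of Euclidean spaces, $\mathbb Z\subseteq\mathbb X\times\mathbb U$ is compact, and $f:\mathbb Z\to\mathbb X$ is continuous. The stage cost $\ell:\mathbb Z\to\mathbb R$ and the output $h:\mathbb Z\to\mathbb R^p$ are continuous. The average constraints are

$$Av[h(z)]\subseteq\mathbb Y:=\{y\in\mathbb R^p:y\le0\},$$

and $p=0$ is allowed. Fix a steady-state $z_s=(x_s,u_s)$ that minimizes $\ell$ among the steady-states with $h\le0$. Put

$$g_0:=\ell-\ell(z_s),\qquad g:=(g_0,h),\qquad G:=\max_{\mathbb Z}|g|_\infty .$$

A *path* is a finite sequence $\pi=(z_0,\dots,z_{n-1})$ obeying (1). It leads from $x_0$ to $f(z_{n-1})$, and the empty path leads from any state to itself. For a function $\psi$ on $\mathbb Z$, we write $\psi(\pi):=\sum_k\psi(z_k)$.

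A *cycle* is a path from $x_s$ to $x_s$. The sets $\mathbb Z_c$ and $\mathbb X_c$ consist of the pairs and states that occur on cycles. Thus $\mathbb X_c$ contains exactly the states that are reachable from $x_s$ and can be steered back to it. The system is *controllable* if there is an $M$ such that a path of length at most $M$ leads from any state in $\mathbb X$ to any other.

**Definition 1.** *For a multiplier $\bar\lambda\in[0,\infty)^p$, let $s:=g_0+\bar\lambda^Th$, and consider*

$$\lambda(f(z))-\lambda(x)\le s(z). \tag{2}$$

*The system is* dissipative on cycles *if (2) holds on $\mathbb Z_c$ for some $\bar\lambda$ and some $\lambda:\mathbb X_c\to\mathbb R$. It is* dissipative *if (2) holds on $\mathbb Z$ for some $\bar\lambda$ and some bounded $\lambda:\mathbb X\to\mathbb R$. It is* strictly dissipative *if the latter holds with $s(z)-\rho(x)$ in place of $s(z)$, where $\rho$ is continuous and positive definite with respect to $x_s$.*

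Strict dissipativity is Assumption 5 of [1]. We will use Willems' criterion [21]: a bounded $\lambda$ with $\lambda(f(z))-\lambda(x)\le\psi(z)$ on $\mathbb Z$ exists if and only if

$$\inf_\pi\psi(\pi)>-\infty. \tag{3}$$

Necessity follows by summation. For sufficiency, take $\lambda(x)$ to be the supremum of $-\psi(\pi)$ over all paths starting at $x$.

Following [2], the system is *optimally operated at steady-state* if every solution of (1) with $Av[h(z)]\subseteq\mathbb Y$ satisfies $Av[g_0(z)]\subseteq[0,\infty)$.

We use the MPC problem of [1], with the cost shifted by a constant. At time $t$, a *plan* is a path $z(0|t),\dots,z(N-1|t)$ from $x(t)$ to a state $x(N|t)$. It is determined by its input sequence $\mathbf u$. The problem is to minimize

$$J(x(t),\mathbf u):=\sum_{k=0}^{N-1}g_0(z(k|t))+V_f(x(N|t)) \tag{4}$$

subject to

$$x(N|t)\in\mathbb X_f(t),\qquad \sum_{k=0}^{N-1}h(z(k|t))\in\mathbb Y_t. \tag{5}$$

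Here $V_f(x_s)=0$, and

$$\mathbb Y_0=\mathbb Y\oplus\mathbb Y_{00},\qquad \mathbb Y_{t+1}=\mathbb Y_t\oplus\overline{\mathbb Y}(t)\oplus\{-h(z(t))\}, \tag{6}$$

with compact sets $\mathbb Y_{00}\ni h(z_s)$ and $\overline{\mathbb Y}(t)\ni0$. Note that $\mathbb Y_t\oplus\mathbb Y=\mathbb Y_t$.

Let $V_N(t)$ be the optimal value. The controller selects a feasible sequence $\mathbf u(t)$, with cost $J(t)$, and applies its first element. A *closed-loop solution* always starts from a state at which (4)–(5) is feasible. It *converges* if $z(t)\to z_s$.

## 3. Convergence of economic MPC and dissipativity

### 3.1. Assumptions and total closed-loop cost

**Assumption 1.** *There are compact sets with $x_s\in\mathbb X_f(t)\subseteq\mathbb X_f$ and a continuous map $\kappa_f:\mathbb X_f\to\mathbb U$ with $\kappa_f(x_s)=u_s$. The function $V_f$ is continuous on $\mathbb X_f$. With $f_\kappa(x):=f(x,\kappa_f(x))$, the following hold.*

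*(i) For $x\in\mathbb X_f$, we have $(x,\kappa_f(x))\in\mathbb Z$, $f_\kappa(x)\in\mathbb X_f$ and $V_f(f_\kappa(x))-V_f(x)\le-g_0(x,\kappa_f(x))$.*

*(ii) For $x\in\mathbb X_f(t)$, we have $f_\kappa(x)\in\mathbb X_f(t+1)$ and $h(x,\kappa_f(x))\in\mathbb Y\oplus\overline{\mathbb Y}(t)$. The sums $\overline{\mathbb Y}(0)\oplus\dots\oplus\overline{\mathbb Y}(t)$ lie in one bounded set.*

*(iii) The iterates of $f_\kappa$ converge to $x_s$ uniformly on $\mathbb X_f$.*

*(iv) There is an $M$ such that $x_s$ can be reached in at most $M$ steps from every state in $\mathbb X_f$, and from every state sufficiently close to $x_s$ from which it can be reached at all.*

Items (i) and (ii) correspond to Assumptions 1–3 of [1] with $\alpha=0$, and (iii) follows from Assumption 4 there. A terminal equality constraint with $\overline{\mathbb Y}(t)=\{0\}$ satisfies (i)–(iii).

By (i), (ii) and (6), the shifted sequence

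$$\tilde{\mathbf u}(t):=\big(u(1|t-1),\dots,u(N-1|t-1),\kappa_f(x(N|t-1))\big)$$

is feasible at each time $t\ge1$, and

$$J(x(t),\tilde{\mathbf u}(t))\le J(t-1)-g_0(z(t-1)). \tag{7}$$

We call $e(t):=|\mathbf u(t)-\tilde{\mathbf u}(t)|$ the *change of plan*.

**Assumption 2.** *There is a tolerance $\varepsilon\ge0$, independent of $N$, and for each $N$ a nondecreasing function $\sigma$ with $\sigma(0)=0$ and $\sigma(r)>0$ for $r>0$, such that*

$$J(t)\le V_N(t)+\varepsilon\quad(t\ge0),\qquad J(t)\le J(x(t),\tilde{\mathbf u}(t))-\sigma(e(t))\quad(t\ge1). \tag{8}$$

**Proposition 1.** *Assumption 2 holds for each of the following controllers, where a minimizer is used at $t=0$.*

*(i) For some $\varepsilon>0$, the controller keeps $\tilde{\mathbf u}(t)$ if its cost is at most $V_N(t)+\varepsilon$, and uses a minimizer otherwise.*

*(ii) For some $\varepsilon>0$, the controller minimizes $J+\varepsilon\min\{1,|\mathbf u-\tilde{\mathbf u}(t)|^2\}$ subject to (5).*

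*(iii) The controller minimizes exactly, with $\mathbb X_f=\{x_s\}$ and $\mathbb Y_t=\{y:y\le b(t)\}$, and on the set of feasible data $(x,b)$ the minimizer is unique and the optimal value is continuous.*

**Proof:** In case (i), take $\sigma(r)=\varepsilon$ for $r>0$. In case (ii), take $\sigma(r)=\varepsilon\min\{1,r^2\}$.

In case (iii), take $\varepsilon=0$. Feasibility implies $b\ge-NG\mathbf 1$, and components of $b$ above $NG$ can be replaced by $NG$. So the data may be assumed to lie in a compact set. Let $\sigma(r)$ be the infimum, capped at $1$, of the suboptimality of feasible sequences at distance at least $r$ from the minimizer, over all data. If $\sigma(r)=0$ for some $r>0$, compactness and continuity of the optimal value give data with two minimizers at distance at least $r$. This contradicts uniqueness. □

**Lemma 1.** *Suppose that Assumption 1 holds. For all $N$ and $\delta>0$ there are $L\ge1$ and $\eta>0$ with the following property. If $t\ge L$ and $e(t-L+1),\dots,e(t)\le\eta$, then the plan at time $t$ is $\delta$-constant, meaning that $|z(k|t)-z_s|\le\delta$ for all $k<N$ and $|x(N|t)-x_s|\le\delta$.*

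**Proof:** Choose $K$ such that $(f_\kappa^k(x),\kappa_f(f_\kappa^k(x)))$ is within $\delta/2$ of $z_s$ for all $k\ge K$ and $x\in\mathbb X_f$. Put $L:=N+K$.

Consider all tuples of $L+1$ paths of length $N$ ending in $\mathbb X_f$, each starting at the second state of its predecessor. They form a compact set, on which the $L$ changes of plan are continuous functions. If all changes vanish, the last path is generated by $\kappa_f$ from a point of $f_\kappa^K(\mathbb X_f)$, so it is $\delta/2$-constant. By compactness, the last path is $\delta$-constant whenever all changes are sufficiently small. □

Let $\Pi(t)$ be the path consisting of $z(0),\dots,z(t-1)$ followed by the plan at time $t$. By (5), (6) and Assumption 1(ii),

$$h(\Pi(t))\le c\mathbf 1, \tag{9}$$

where $c$ depends on $\mathbb Y_{00}$ but not on $t$ or $N$. In place of a Lyapunov function, we use the incurred plus planned cost

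$$W(t):=\sum_{k<t}g_0(z(k))+J(t)=g_0(\Pi(t))+V_f(x(N|t)).$$

Inequalities (7) and (8) give

$$W(t)\le W(t-1)-\sigma(e(t)). \tag{10}$$

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold. For every closed-loop solution, the total cost $J_{cl}:=\sum_{t=0}^\infty g_0(z(t))$ exists in $[-\infty,\infty)$, and*

$$J_{cl}=\lim_{t\to\infty}W(t)\le V_N(0)+\varepsilon .$$

*If $J_{cl}$ is finite, the solution converges. If $Av[g_0(z)]\subseteq[0,\infty)$, it essentially converges to $z_s$.*

**Proof:** The sequence $W$ is nonincreasing, $W(0)\le V_N(0)+\varepsilon$, and $J(t)$ is bounded. If $W(t)\to-\infty$, then $J_{cl}=-\infty$. Otherwise, (10) gives $e(t)\to0$. Lemma 1 then yields $z(t)\to z_s$ and $J(t)\to0$, so $J_{cl}=\lim W(t)$.

If $Av[g_0(z)]\subseteq[0,\infty)$, then (10) gives $\sum_{t=1}^T\sigma(e(t))=o(T)$. Hence, for each $\eta>0$, the times with $e(t)>\eta$ have density zero. Lemma 1 gives the last claim. □

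### 3.2. A necessary and sufficient condition for convergence

For necessity, we need the following Slater condition, which is void if $p=0$.

**Assumption 3.** *Some cycle $\pi$ satisfies $h(\pi)<0$.*

**Lemma 2.** *Under Assumption 3, the system is dissipative on cycles if and only if no cycle satisfies $g(\pi)<0$.*

**Proof:** Summing (2) along a cycle gives $s(\pi)\ge0$, which excludes $g(\pi)<0$.

Conversely, suppose that no cycle has $g(\pi)<0$. The set $\Gamma$ of vectors $g(\pi)$ over all cycles is closed under addition. If a convex combination of its elements were negative in every component, so would be a rational one. Clearing denominators would give a cycle with $g(\pi)<0$. Hence $\operatorname{conv}\Gamma$ misses the open negative orthant, and separation gives $\nu\ge0$, $\nu\ne0$, with $\nu^Tg(\pi)\ge0$ for all cycles.

Assumption 3 forces $\nu_0>0$. Dividing by $\nu_0$, we obtain $\bar\lambda$ with $s(\pi)\ge0$ for all cycles. For $x\in\mathbb X_c$, let $\lambda(x)$ be the infimum of $s(\pi)$ over paths from $x_s$ to $x$. It is finite, since one fixed return path completes all these paths to cycles. Appending one step shows that (2) holds on $\mathbb Z_c$. □

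**Theorem 1 (Convergence or strict improvement).** *Suppose that Assumptions 1–3 hold.*

*(i) If the system is dissipative on cycles, then for all $N$ and $\mathbb Y_{00}$, every closed-loop solution starting in $\mathbb X_c$ converges.*

*(ii) If it is not, there is an $N_0$ such that for each $N\ge N_0$ there is a $\gamma_N>0$ with*

$$Av[\ell(z)]\subseteq(-\infty,\ell(z_s)-\gamma_N]$$

*for every $\mathbb Y_{00}$ and every closed-loop solution. In particular, none of these solutions converges.*

*Thus dissipativity on cycles is equivalent to convergence of all closed-loop solutions from $\mathbb X_c$ for all horizons. It is also equivalent to the existence of a convergent closed-loop solution for each of infinitely many horizons.*

**Proof:** (i) Fix a path $\pi_0$ from $x_s$ to $x(0)$. By Assumption 1(iv), the path $\pi_0$ followed by $\Pi(t)$ can be completed to a cycle in at most $M$ steps. The sum of $s$ along this cycle is nonnegative, so (9) gives

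$$g_0(\Pi(t))\ge-s(\pi_0)-M\max_{\mathbb Z}|s|-c\,\bar\lambda^T\mathbf 1 .$$

Hence $W$ is bounded below, and Proposition 2 gives convergence.

(ii) By Lemma 2, some cycle has negative $g$-sum. Repeating it, we obtain a cycle $\pi$ with

$$g(\pi)\le-(MG+\varepsilon+2)\mathbf 1 .$$

Let $N_0$ be $M$ plus the length of $\pi$, and fix $N\ge N_0$. Choose $\delta>0$ so small that Assumption 1(iv) applies within distance $\delta$ of $x_s$, and that

$$|g(z)-g(z_s)|_\infty\le\frac1{2N}\ \text{ if }|z-z_s|\le\delta,\qquad |V_f(x)|\le\frac12\ \text{ if }|x-x_s|\le\delta. \tag{11}$$

Take $L$ and $\eta$ from Lemma 1. We claim that $e>\eta$ occurs among any $L+N$ consecutive positive times.

Suppose instead that $e\le\eta$ at the times $t-L+1,\dots,t+N$. Then the plans at times $t,\dots,t+N$ are all $\delta$-constant. By (5), (6) and $0\in\overline{\mathbb Y}(k)$, the vector

$$y:=\sum_{k=0}^{N-1}\big(h(z(k|t))-h(z(t+k))\big)$$

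belongs to $\mathbb Y_{t+N}$. By (11), $y\ge-\mathbf 1$. Therefore $\mathbb Y_{t+N}$ contains every vector that is at most $-\mathbf 1$.

The state $x(t+N)$ is within $\delta$ of $x_s$, and it can reach $x_s$ through $\mathbb X_f$. Hence it can do so in at most $M$ steps. Consider the plan that does this, then runs through $\pi$, and then rests at $z_s$. Since $g(z_s)\le0$, its $g$-sum is at most $-(\varepsilon+2)\mathbf 1$. It is therefore feasible, and $V_N(t+N)\le-\varepsilon-2$. By (8), $J(t+N)\le-2$. But the selected plan is $\delta$-constant, so (11) gives $J(t+N)\ge-1$. This contradiction proves the claim.

By (10), $W$ decreases by at least $\sigma(\eta)$ in every $L+N$ steps. As $J(t)$ is bounded, the assertion holds with $\gamma_N:=\sigma(\eta)/(L+N)$.

The two equivalences follow from (i) and (ii), because $x_s$ is a feasible initial state for every $N$. □

**Remark 1.** *Part (i) does not use Assumption 3. If the system is dissipative on all of $\mathbb Z$, then $s(\Pi(t))\ge-2\sup|\lambda|$, and convergence holds from every feasible initial state. As in [1], Lyapunov stability is not claimed.* □

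**Corollary 1.** *Suppose that the system is controllable and Assumptions 1–3 hold. Then optimal operation at steady-state, dissipativity, and convergence of all closed-loop solutions for all $N$ and $\mathbb Y_{00}$ are equivalent.*

**Proof:** Here $\mathbb X_c=\mathbb X$ and $\mathbb Z_c=\mathbb Z$. Summing (2) along connecting paths of bounded length shows that every storage function is bounded. So Theorem 1 gives the equivalence of the last two properties. Averaging (2) along a solution shows that dissipativity implies optimal operation at steady-state. If dissipativity fails, periodic repetition of the cycle from Lemma 2 satisfies the average constraints and outperforms $z_s$. □

**Example 1:** Let $f(x,u)=u$, $\mathbb Z=[-1,1]^2$, $\ell=-x+x^2(x-1)^2$ and $h=x$, with a terminal equality constraint. The unique optimal steady-state is $z_s=(0,0)$. Evaluating (2) at steady-states near zero forces $\bar\lambda=1$. Then $s=x^2(x-1)^2$ is nonnegative but vanishes at the steady-state $x=1$. The system is dissipative, but not strictly so for any multiplier. Theorem 1 gives convergence under Assumption 2, whereas [1, Theorem 2] does not apply.

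**Example 2:** Assumption 2 cannot be dropped from either part of Theorem 1. Let $f(x,u)=u$, $\mathbb Z=\{0,1\}^2$, $p=0$, $z_s=(0,0)$, $\ell(z_s)=0$ and $\mathbb X_f=\{0\}$.

If $\ell(1,1)=0$ and $\ell(0,1)=\ell(1,0)=1$, the system is dissipative. For $N\ge2$, an exact optimizer that always schedules the move to $0$ last stays at $1$ forever.

If $\ell(1,1)=1$ and $\ell(0,1)=\ell(1,0)=-1$, the system is not dissipative. For odd $N$, every optimal plan from $0$ contains one idle step. An exact optimizer that always schedules it first stays at $0$ forever.

**Example 3:** Assumption 3 cannot be dropped from part (ii). Take the plant of Example 1 with $\ell=-x$ and the zero-moment constraint $h=x^2$. By (9), every closed-loop solution converges. However, $-x+\bar\lambda x^2$ is negative at small positive steady-states, so no multiplier exists.

## 4. Converse theorems without a constraint qualification

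In this section, we characterize dissipativity without any of Assumptions 1–3. A *$q$-fleet* $F$ is a list of $q$ paths with arbitrary initial states and lengths. We write $\psi(F)$ for the sum of $\psi$ over all of them. Let $\chi_\delta(z)$ equal $1$ if $|x-x_s|\ge\delta$ and $0$ otherwise.

**Definition 2.** *The system has the* bounded-profit property $(B_q)$ *if for each $c>0$, $g_0(F)$ is bounded below over all $q$-fleets with $h(F)\le c\mathbf 1$. It has the* turnpike property $(T_q)$ *if for all $c,\delta>0$, $\chi_\delta(F)$ is bounded above over all $q$-fleets with $g(F)\le c\mathbf 1$.*

No growth rate in $c$ is prescribed for these bounds.

**Theorem 2 (Characterization of dissipativity).** *For every system as in Section 2.2, the following hold.*

*(i) The system is dissipative if and only if $(B_{p+1})$ holds.*

*(ii) It is strictly dissipative if and only if $(B_{p+1})$ and $(T_{p+1})$ hold.*

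*(iii) If it is controllable, $p+1$ can be replaced by $1$ in (i) and (ii).*

*Moreover, for each $p\ge1$ there is a system that satisfies $(B_p)$ and $(T_p)$ and is not dissipative.*

For $p=0$, part (i) is the criterion (3), and part (ii) is in essence the converse theorem of [6].

The proof uses the Hobby–Rice theorem [15]: *given an integrable function from a bounded interval to $\mathbb R^r$, the interval can be cut at no more than $r$ points, and the pieces divided into two groups, such that each group carries half of the integral.*

We regard a path of length $n$ as a step function from $[0,n)$ to $\mathbb Z$. An *arc* is its restriction to a subinterval, and sums along arcs are understood as integrals. We use two operations.

- *Halving.* Given $n$ arcs and $\varphi:\mathbb Z\to\mathbb R^r$, lay the arcs end to end and apply the Hobby–Rice theorem. This gives at most $n+r$ arcs in two groups with equal $\varphi$-sums. One group has at most $\lfloor(n+r)/2\rfloor$ arcs.
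- *Trimming.* Removing the incomplete steps at the ends of an arc leaves a path. This changes the sum of any bounded function $\psi$ by at most $2\sup|\psi|$.

**Lemma 3.** *Let $\varphi:\mathbb Z\to\mathbb R^r$ satisfy $|\varphi|_\infty\le\Phi$, and let $C_\varphi$ be the convex hull of $\{\varphi(\pi):\pi\text{ a path}\}$. For each $v\in C_\varphi$ there is an $r$-fleet $F$ with $|\varphi(F)-v|_\infty\le2r\Phi+1$.*

**Proof:** Approximate the weights of a convex combination by dyadic rationals. This gives $k=2^j$ paths, possibly repeated, such that $\frac1k\sum_i\varphi(\pi_i)$ is within $1$ of $v$.

Halve this collection $j$ times, always keeping the group with fewer arcs. The remaining arcs have $\varphi$-sum exactly $\frac1k\sum_i\varphi(\pi_i)$. The numbers of arcs satisfy $n_0\le k$ and $n_{i+1}-r\le(n_i-r)/2$. Hence $n_j-r\le(k-r)/k<1$, that is, $n_j\le r$. Trim these arcs, and add empty paths if necessary. □

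**Proof of Theorem 2:** If the system is dissipative, every $q$-fleet satisfies $s(F)\ge-2q\sup|\lambda|$, which gives $(B_q)$. In the strict case, $\rho(F)\le s(F)+2q\sup|\lambda|$. This gives $(T_q)$, since $\rho$ is bounded away from zero on the compact set $\{z\in\mathbb Z:\chi_\delta(z)=1\}$. We now prove the converse statements.

(i) By $(B_{p+1})$ and Lemma 3 with $\varphi=g$, the convex program

$$\inf\{v_0:(v_0,v_h)\in C_g,\ v_h\le\mathbf 1\}$$

has a finite value $-K$. The empty path gives the strictly feasible point $0\in C_g$. A convex program with finite value and a strictly feasible point has a Lagrange multiplier [22, Theorem 28.2]. Thus, for some $\bar\lambda\ge0$,

$$v_0+\bar\lambda^T(v_h-\mathbf 1)\ge-K\qquad\text{on }C_g.$$

So $s(\pi)$ is bounded below over all paths, and (3) gives dissipativity.

(ii) Take $\bar\lambda$ and $s$ from (i). By trimming, there is a $K_1\ge0$ such that every arc has $s$-sum at least $-K_1$.

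We first show that $(T_{p+2})$ holds. Let $F$ be a $(p+2)$-fleet with $g(F)\le c\mathbf 1$. Halve it with respect to the $p+1$ functions $(h,\chi_\delta)$. This gives a group $F'$ of at most $p+1$ arcs and a group $F''$ of at most $2p+3$ arcs. Since $h(F')=h(F'')$,

$$g_0(F')-g_0(F'')=s(F)-2s(F'')\le c(1+\bar\lambda^T\mathbf 1)+2(2p+3)K_1 .$$

Also $g_0(F')+g_0(F'')\le c$ and $h(F')\le\frac c2\mathbf 1$. Hence $g(F')$ has an upper bound independent of $F$. Trimming $F'$ and applying $(T_{p+1})$ bounds $\chi_\delta(F')=\chi_\delta(F)/2$, as required.

Now fix an integer $j\ge1$ and put $\varphi=(g,\chi_{1/j})$. By Lemma 3 and $(T_{p+2})$, the last coordinate is bounded above on the points of $C_\varphi$ whose other coordinates are at most $1$. The origin is again strictly feasible. So there are $\nu^j\in[0,\infty)^{p+1}$ and $K^j\ge0$ with

$$(\nu^j)^Tg(\pi)-\chi_{1/j}(\pi)\ge-K^j\qquad\text{for all paths }\pi. \tag{12}$$

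Choose $a_j>0$ with $\sum_ja_j(1+|\nu^j|+K^j)<\infty$, and set

$$\nu:=\sum_ja_j\nu^j,\qquad \rho_0(x):=\sum_ja_j\min\{1,\max\{0,\,j|x-x_s|-1\}\}.$$

The function $\rho_0$ is continuous and positive definite, and $\rho_0\le\sum_ja_j\chi_{1/j}$. By (12), the path sums of $s+\nu^Tg-\rho_0$ are bounded below. The coefficient of $g_0$ in this function is $1+\nu_0>0$. Dividing by it and applying (3) proves strict dissipativity.

(iii) Controllability lets us join the paths of a $(p+1)$-fleet into one path by inserting at most $pM$ steps. This changes the $g$-sum by at most $pMG$ in each component and does not decrease the $\chi_\delta$-sum. Hence $(B_1)$ implies $(B_{p+1})$, and $(T_1)$ implies $(T_{p+1})$.

For the last assertion, let $\mathbb X=\{x_s,x^0,\dots,x^p\}$, with a single input value and $f(x,u)=x$. Put $g(x_s)=0$ and $g(x^i)=\mathbf 1-(p+2)e_i$, where $e_0,\dots,e_p$ are the unit vectors. Then $x_s$ is the optimal feasible steady-state.

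Every $p$-fleet misses some $x^i$, and then $g_i(F)$ equals its number of steps away from $x_s$. This gives $(T_p)$. It also gives $(B_p)$: if $i\ge1$, that number is at most $c$, and if $i=0$, then $g_0(F)\ge0$. However, $\sum_ig(x^i)=-\mathbf 1$. For every multiplier, $s$ is therefore negative at some steady-state, which contradicts (2). □

Theorem 2 also gives a closed-loop characterization that does not need the Slater condition.

**Corollary 2.** *Suppose that the system is controllable and Assumptions 1 and 2 hold. Then it is dissipative if and only if, for each $\mathbb Y_{00}$, the total cost $J_{cl}$ of closed-loop solutions starting at $x_s$ is bounded below uniformly in $N$.*

**Proof:** If the system is dissipative, (9) gives $W(t)\ge-2\sup|\lambda|-c\bar\lambda^T\mathbf 1-\max|V_f|$, independently of $N$. Proposition 2 transfers this bound to $J_{cl}$.

Otherwise, $(B_1)$ fails by Theorem 2. By controllability, there are then a constant $c$ and cycles $\pi_j$ with $h(\pi_j)\le c\mathbf 1$ and $g_0(\pi_j)\to-\infty$. Take $\mathbb Y_{00}\ni c\mathbf 1$, and let $N$ be the length of $\pi_j$. Proposition 2 gives $J_{cl}\le g_0(\pi_j)+\varepsilon$. □

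## 5. Limits of converse theorems for a single plant

Without controllability, one might hope to characterize optimal steady-state operation by a weaker form of dissipativity. For $p=0$, the following standard argument does so.

**Remark 2.** *If $p=0$, the system is optimally operated at steady-state if and only if, for each $\eta>0$, it has a bounded storage function for the supply rate $g_0+\eta$. Sufficiency follows by averaging. For necessity, suppose that (3) fails for $g_0+\eta$. Starting paths after the last maximum of their partial sums gives arbitrarily long paths whose partial sums are all nonpositive. By compactness, these have a limit solution along which all averages of $g_0$ are at most $-\eta$.* □

We show that no comparable statement exists for $p=1$. We use the following facts from [23]. A subset of a Polish (separable, completely metrizable) space is *analytic* if it is the projection of a Borel subset of its product with another Polish space. It is *coanalytic* if its complement is analytic. Every analytic subset of $[0,1]$ is the projection of a $G_\delta$ subset of $[0,1]^2$, and some coanalytic subsets of $[0,1]$ are not analytic.

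**Theorem 3 (No converse theorem without controllability).** *There is a family of problems, indexed by $\theta\in[0,1]^2$, with $f(x,u)=u$, a fixed linear cost $\ell$ and a fixed scalar linear output $h$, such that the following hold.*

*(i) Each constraint set $\mathbb Z_\theta$ is a finite union of polytopes, and the set $\{(\theta,z):z\in\mathbb Z_\theta\}$ is compact. The optimal steady-state is $z_s=0$, and it can be reached in one step from every state.*

*(ii) For each coanalytic set $S\subseteq[0,1]$ there is a $\theta_1$ such that the system is optimally operated at steady-state exactly when $\theta_2\in S$.*

*Consequently, there are no Polish space $\mathcal V$ and Borel set $R\subseteq[0,1]^2\times\mathcal V$ such that optimal operation at steady-state is equivalent to the existence of a certificate $v\in\mathcal V$ with $(\theta,v)\in R$.*

**Proof:** *Step 1: a universal set.* Let $B_0,B_1,\dots$ be a computable list of the open rectangles in $\mathbb R^2$ with rational corners. Let $\langle m,j\rangle\ge1$ be a computable injective numbering of pairs of nonnegative integers. Let $O_i$ be the set of $\tau\in\mathbb R$ for which $4^i\tau-1$ has distance less than $1/2$ from a multiple of $4$. For a set $I$ of positive integers, the number $\tau_I:=\sum_{i\in I}4^{-i}$ lies in $O_i$ exactly when $i\in I$. Define

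$$\Omega_m:=\bigcap_{k=0}^m\ \bigcup_{j\ge0}\ O_{\langle k,j\rangle}\times B_j,\qquad P:=\bigcap_{m\ge0}\Omega_m\subseteq\mathbb R^3 .$$

The sets $\Omega_m$ are open and decreasing. Every $G_\delta$ subset of $\mathbb R^2$ is the section of $P$ at some $\tau_I$, since $I$ can list the rectangles that make up each of its defining open sets.

By compactness, the inclusion $Q\subseteq\Omega_m$ of a closed dyadic cube $Q$ can be confirmed by a finite search. By Minsky's theorem [24], there is therefore a counter machine that, given $m$ and a code of $Q$, halts exactly when $Q\subseteq\Omega_m$.

*Step 2: the plant.* We describe a nondeterministic program with finitely many locations and finitely many registers taking values in $[0,1]$. An instruction may require a register to equal $1$, and it applies an affine map to the registers. It can be executed only if all registers remain in $[0,1]$.

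A counter with value $n$ is stored as $2^{-n}$. Incrementing is halving, and decrementing is doubling, which is impossible at $n=0$. The zero test is a comparison with $1$. Hence such programs can simulate counter machines.

There are two distinguished locations, *stock* and *sell*. The program may idle at either, and it may move from *stock* to *sell*. The only route from *sell* back to *stock* is the following check, which uses other locations and resets all its counters before using them. Register $a$ is never changed, and register $w$ is changed only in line 1.

1. Halve $w$.
2. Copy $w$ to a register $r$. Double $r$ any number of times, counting the doublings in a counter $m$. Proceed only if $r=1$. This certifies $w=2^{-m}$.
3. Load $(\theta_1,\theta_2,a)$ into registers $(r_1,r_2,r_3)$, and set a counter $n$ to $1$. Any number of times, choose $d\in\{0,1\}^3$, replace each $r_i$ by $2r_i-d_i$, and replace $n$ by $8n+4d_1+2d_2+d_3$ using a counter subroutine. The possible results $n$ encode exactly the closed dyadic subcubes $Q$ of $[0,1]^3$ that contain $(\theta,a)$.
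4. Run the machine of Step 1 on $m$ and $Q$. If it halts, go to *stock*.

A configuration is represented by the unit vector of its location together with its registers. Let $\mathbb X$ consist of all configurations and the point $0$. Let $\mathbb Z_\theta$ consist of $\mathbb X\times\{0\}$ and all pairs $(x,u)$ in which $u$ results from $x$ by one instruction. Set

$$(\ell,h)=\begin{cases}(-3,\,1)&\text{at \textit{sell}},\\ (1,\,-1)&\text{at \textit{stock}},\\ (1,\,0)&\text{at all other locations},\end{cases}$$

and $(\ell,h)=(0,0)$ at $x=0$. These functions are linear in the location coordinates. Steady-states at *sell* violate $h\le0$, and all other nonzero steady-states cost $1$. The parameter $\theta$ enters only through the affine assignment in line 3. This proves (i).

*Step 3: optimal operation.* We claim that the system is optimally operated at steady-state if and only if no $a\in[0,1]$ satisfies $(\theta,a)\in P$.

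Suppose that there is no such $a$, and consider a solution from any initial state. If it reaches $0$, it stays there and has average cost $0$. Suppose that it never does. If it left *sell* infinitely often, it would complete infinitely many checks with $m\to\infty$, which would give $(\theta,a)\in P$. So it eventually either remains at *sell* or avoids *sell*. In the first case it violates the average constraint, and in the second its average cost is $1$.

Now suppose that $(\theta,a)\in P$. Start at *stock* with this $a$ and with $w=1$. Every check can be completed, because each $\Omega_m$ is open. In round $j$, spend $n_j$ steps at *stock*, then $n_j$ steps at *sell*, and then complete a check. All partial sums of $h$ are nonpositive, so the average constraint holds. Choose $n_j$ larger than the time $T_j$ at which round $j$ begins. At the end of its selling phase, the average cost is at most

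$$\frac{T_j-2n_j}{T_j+2n_j}\le-\frac13 .$$

This proves the claim.

Given a coanalytic set $S$, write $[0,1]\setminus S$ as the projection of a $G_\delta$ subset of $[0,1]^2$. Choose $\theta_1$ so that this subset is the section of $P$ at $\theta_1$. The claim then gives (ii). Finally, if $\mathcal V$ and $R$ existed, (ii) would make every coanalytic subset of $[0,1]$ analytic, which is false. □

**Remark 3.** *Theorem 3 covers countable families of dissipation inequalities with continuous storage functions and continuous state-dependent multipliers. It also covers the arbitrary bounded storage functions of Definition 1 and Remark 2. Indeed, by (3), their existence depends only on the minima of the supply over paths of each fixed length, and these minima are lower semicontinuous in $\theta$ and the multiplier.* □

## 6. Conclusions

Under terminal, local reachability and Slater conditions, and with a sufficient decrease rule for the optimizer, non-strict dissipativity on cycles decides the behavior of economic MPC with average constraints. If it holds, all closed loops from states that communicate with the steady-state converge. If it fails, all closed loops with a long horizon earn a strictly positive average gain.

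Without controllability or a constraint qualification, dissipativity and strict dissipativity are characterized by the behavior of $p+1$ plants sharing a budget. A single plant suffices if it is controllable in bounded time. For a single plant in general, optimal steady-state operation under average constraints has no characterization by Borel-verifiable certificates.
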